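\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ALG}{\texttt{FM-UCRL}}
\newcommand{\Track}{\mathtt{Track}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\osc}{osc}

\title{Constrained Reinforcement Learning with Unknown Transitions:\\
The Trade-off Between Regret and Policy Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An average-reward constrained Markov decision process asks for a policy of high reward whose long-run costs stay within given budgets. This paper studies learning such a policy when transitions, rewards and costs are all unknown and every executed policy must respect the budgets. We show that the optimal regret is governed by the number $M$ of memory states that the executed policies may use. Given diameter $D$ and a baseline policy with safety margin $\gamma$, our algorithm is safe throughout with high probability and has pseudo-regret $\widetilde O\big(\gamma^{-1}((D/M)^{1/3}T^{2/3}+\sqrt{DT})\big)$, up to a start-up cost and a polynomial in the numbers of states and actions. A two-state example gives a matching lower bound for $M\le\sqrt{T/D}$. Thus no bounded memory improves on $T^{2/3}$, and about $\sqrt{T/D}$ memory states are necessary and sufficient for square-root regret. The same trade-off holds for learning from a simulator.
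\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) are the usual model for an agent that acts repeatedly in a random environment. Reinforcement learning provides methods for controlling them when the model must be learned from experience. Many continuing tasks also come with side conditions. A transmitter has an average power budget, and a rover may spend only a small fraction of its time on dangerous ground. Constrained MDPs (CMDPs) express such conditions as bounds on long-run average costs \citep{altman}.

\citet{zheng} asked for more than a feasible policy at the end of learning. They required that, with high probability, \emph{every} executed policy satisfy the constraints. Learning can then be halted at any moment, and the policy in place can be left running. Their algorithm \texttt{C-UCRL} achieves this with pseudo-regret $\widetilde O(T^{3/4})$, given a safe baseline policy and the true transition kernel. They left open how to handle an unknown kernel and how much the safety requirement costs.

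When the model is known, stationary policies come arbitrarily close to the optimum, so it is natural to execute only those. An unknown kernel gives a reason to do otherwise. Suppose that the agent must divide its time evenly between two regions and drifts between them at small unknown rates. The split depends on the ratio of these rates, which is hard to estimate. A policy with a counter can instead notice an imbalance and repair it.

We therefore let the executed policies have $M$ memory states and pursue two goals: (1) keep every executed policy safe without knowing the kernel, and (2) find the best possible regret as a function of $M$. The learner's own storage is not restricted.

\paragraph{Contributions.}
Consider $S$ states, $A$ actions, diameter $D$, any number of constraints, and a baseline with margin $\gamma$. For every $M\ge S+1$ we give a polynomial-time algorithm, {\ALG}, that is safe with high probability (Theorem~\ref{thm:safe}). Apart from a start-up cost, its pseudo-regret is
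\[
\widetilde O\Big(\frac{S^3}{\gamma}\Big[\Big(\frac{DSA}{M}\Big)^{1/3}T^{2/3}+\sqrt{DSAT}\Big]\Big)
\]
(Theorem~\ref{thm:regret}). No policy other than the baseline is assumed to mix, and no bias span is assumed bounded. For $M\le\sqrt{T/D}$, the dependence on $T$, $M$, $D$ and $\gamma$ is optimal up to a logarithm (Theorem~\ref{thm:lower}). The lower bound also covers arbitrary mixtures of $M$-state policies. A version of it holds with a single constraint, even if violations are charged instead of forbidden (Theorem~\ref{thm:one}).

With a simulator and fixed $S$ and $A$, the number of samples needed to output a safe $\varepsilon$-optimal policy with $M$ memory states is $\widetilde\Theta(D/(M\gamma^3\varepsilon^3))$, for $M$ up to order $1/(\gamma\varepsilon)$ (Corollary~\ref{cor:sim} and Theorem~\ref{thm:lower}). Hence the familiar rate $\varepsilon^{-2}$ requires an output with about $1/\varepsilon$ memory states, although a memoryless solution exists.

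\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:alg} gives the model and the algorithm. Section~\ref{sec:analysis} proves the safety and regret guarantees. Section~\ref{sec:examples} presents the examples that yield the lower bounds, and Section~\ref{sec:conclusion} discusses limitations.

\section{Related Work}\label{sec:related}

The closest work is \citet{zheng}, from which we take the safety requirement, the pseudo-regret, and the use of an exploratory baseline and a pessimistic linear program. Safety of every executed policy is compatible with square-root regret in bandits \citep{pacchiano} and in episodic CMDPs \citep{liu,bura,zuo}. In those settings the horizon limits the effect of a model error on the cost of a policy. In our setting the diameter does not.

For average-reward CMDPs with an unknown kernel, most results bound the \emph{cumulative} violation, which allows individual policies to be unsafe \citep{singh,chen}. \citet{chen} obtain square-root regret for ergodic models and, inefficiently, for weakly communicating ones. \citet{yu} obtain the latter rate efficiently by adding the accumulated violation to the state. Their bound scales with the bias spans of an optimal stationary policy, which the diameter does not control. \citet{cheung} obtains diameter-based bounds for concave functions of the realized average outcome by switching among policies. None of these results certifies the policies that are executed.

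With a simulator, \citet{wei} output a feasible mixture of deterministic policies from $\widetilde O(\varepsilon^{-2})$ samples. They assume a bound on the bias spans of all deterministic policies and a variance condition. Our lower bound shows that no procedure with such outputs attains this rate under a diameter bound alone.

Policy memory for several long-run objectives has been studied in known models, where two memory states suffice for expectations \citep{brazdil}. \citet{kretinsky} compare finite and infinite memory for learning under parity constraints. We know of no earlier quantitative trade-off between policy memory and the regret or sample complexity of a CMDP.

Several of our tools are borrowed. Saturating counters and the limits of finite-state inference go back to \citet{hellman} and to \citet{leighton}, who used the Markov chain tree theorem for this purpose. Entrywise perturbation bounds for stationary laws are due to \citet{ocinneide}. Our counter is a relative of the virtual queues of \citet{neely}. The linear program over transition triples follows \citet{rosenberg} and \citet{efroni}, and the enlarged reward bonus follows \citet{pacchiano} and \citet{liu}. The main new ingredient is a controller that cancels the first-order effect of all poorly estimated transitions with a single counter.

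\section{Finite-Memory Upper Confidence Reinforcement Learning Algorithm}\label{sec:alg}

Throughout, $O(\cdot)$ hides only absolute constants, $\widetilde O(\cdot)$ also hides logarithms, and $\one_s$ is the indicator vector of a state $s$.

\subsection{Constrained MDPs and Finite-State Controllers}

There are $S\ge2$ states, $A$ actions and $m\ge1$ known budgets $d_i\in(0,1]$. Playing $a$ in $s$ produces an \emph{outcome} independently of the past. It consists of a next state with law $P(\cdot|s,a)$, a reward in $[0,1]$ with mean $\bar r(s,a)$, and costs in $[0,1]$ with means $\bar c_i(s,a)$. None of $P,\bar r,\bar c_i$ is known. Let $\mathcal Y$ be the set of probability vectors $y(s,a)$ with $\sum_a y(s',a)=\sum_{s,a}y(s,a)P(s'|s,a)$ for all $s'$. The benchmark is
\[
J^*=\max\{\bar r^\top y:\ y\in\mathcal Y,\ \bar c_i^\top y\le d_i\text{ for all }i\}.
\]

\begin{definition}
An \emph{$M$-state controller} has a memory with at most $M$ values. At each step it draws a fresh random seed. It chooses the action as a function of the state, the memory and the seed. It chooses the next memory value as a function of these and the outcome. Neither function depends on time.
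\end{definition}

The case $M=1$ is a stationary randomized policy. Under a controller $\pi$, the pair (state, memory) is a finite Markov chain. So for every initial law the limit $y^\pi(s,a)=\lim_n n^{-1}\sum_{t\le n}\Pr\{s_t=s,a_t=a\}$ exists, and it lies in $\mathcal Y$. Put $J(\pi)=\bar r^\top y^\pi$ and $C_i(\pi)=\bar c_i^\top y^\pi$. We call $\pi$ \emph{safe} if $C_i(\pi)\le d_i$ for all $i$.

A \emph{learner with policy memory $M$} follows one trajectory of length $T$ and draws $a_t$ from an $M$-state controller $\pi_t$. It may replace or reinitialize the controller at any step, using the whole history. The values $J(\pi_t)$ and $C_i(\pi_t)$ are those obtained by leaving $\pi_t$ running from time $t$. The pseudo-regret is
\[
\Delta(T)=\sum_{t=1}^T\big(J^*-J(\pi_t)\big)_+ .
\]
The positive part has no effect when $\pi_t$ is safe.

\begin{assumption}\label{as}
The learner knows $D,h\ge1$, $\gamma\in(0,1]$ and a stationary policy $\pi_0$ with the following properties.
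\begin{enumerate}[label=(\alph*),nosep]
\item For each state $g$, some stationary policy reaches $g$ from every state in expected time at most $D$.
\item $C_i(\pi_0)\le d_i-\gamma$ for all $i$.
\item From every state, $\pi_0$ plays any given state-action pair within expected time $h$.
\end{enumerate}
\end{assumption}

Part (c) is a quantitative form of the assumption of \citet{zheng} that $\pi_0$ is irreducible and $y_0:=y^{\pi_0}$ is strictly positive. The parameter $h$ will enter only the start-up cost.

\medskip\noindent\textbf{Remark.} \emph{If $y^*$ attains $J^*$ and $\lambda\in(0,1)$, then $(1-\lambda)y^*+\lambda y_0$ is the occupation measure of an irreducible stationary policy that is safe and $\lambda$-optimal. Any need for memory is therefore statistical.}

\subsection{A Controller That Tracks a Flow}

A \emph{flow} is a probability array $F(s,a,s')$ whose first and third marginals agree. Write $y(s,a)=\sum_{s'}F(s,a,s')$ and $\mu(s)=\sum_a y(s,a)$. An \emph{edge} is an ordered pair $f=(s,s')$ of distinct states, and there are $E=S(S-1)$ edges. Define
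\[
F_f=\sum_aF(s,a,s'),\qquad G_f=\sum_a y(s,a)P(s'|s,a).
\]
Thus $F_f$ is the planned traffic on $f$, and $G_f$ is the unknown traffic that the planned actions would produce. The flow is \emph{$u$-accurate} if $|\sqrt{F_f}-\sqrt{G_f}|\le\sqrt u$ for every edge.

The controller $\Track(F,u,\eta,R)$ has parameters $u>0$, $\eta\in(0,1/3)$ and $R\ge1$. It uses one stationary \emph{navigation policy} for each target state. Put
\[
W_f=F_f+\eta,\qquad \bar\mu(s)=\mu(s)+S\eta,\qquad
B_f=\Big\lceil\frac{4EW_f}{\eta}\log\frac1\eta\Big\rceil,\qquad
H=\frac{S^4}{\eta}\log\frac1\eta .
\]
Call $f$ \emph{light} if $W_f<\min\{R\eta,\ \eta^2/(36S^4u)\}$, and \emph{heavy} otherwise.

The memory holds an edge $e=(x,x')$ called the \emph{label}, an integer counter $z$, and the destination of the current trip, if there is one. Time is divided into rounds. For a round that begins at state $s$, let $\sigma=\operatorname{sign}(z)\in\{-1,0,1\}$.

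\begin{enumerate}
\item \emph{Acting.} With probability $y(s,a)/\bar\mu(s)$, play $a$. This is an \emph{ordinary round}, and it lasts one step. With probability
\[
\eta\big(1+\sigma\one\{g=x\}-\sigma\one\{g=x'\}\big)/\bar\mu(s),
\]
make a \emph{trip} to $g$: follow the navigation policy for $g$, for at least one step, until the state is $g$. These probabilities sum to one over all $a$ and $g$.

\item \emph{Counting.} If $e$ is heavy, $z$ stays at $0$. If $e$ is light, toss a fair coin after the first step of the round. On heads, add $1$ to $z$ if the round was ordinary and moved from $x$ to $x'$. On tails, add $+1$ or $-1$ with respective probabilities
\[
\frac{(\eta/E)\one\{z<0\}}{\bar\mu(s)}
\qquad\text{and}\qquad
\frac{F_e\one\{s=x\}+(\eta/E)\one\{z>0\}}{\bar\mu(s)},
\]
and otherwise add nothing. Then clip $z$ to $[-B_e,B_e]$.

\item \emph{Restarting.} Initially, and independently with probability $\nu=\eta/H$ after each time step, abandon any trip, set $z=0$, and draw a uniformly random label.
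\end{enumerate}

A light edge has $B_e\le5ER\log(1/\eta)$. So the number of memory states is at most
\begin{equation}\label{eq:memory}
E\cdot 11ER\log(1/\eta)\cdot(S+1)\le 11S^5R\log(1/\eta).
\end{equation}
If $R=1$, no edge is light. The label and the counter can then be dropped, leaving $S+1$ states.

The design has a simple reading. Heavy edges have small relative error and are left alone. On a light edge the counter measures excess traffic, and its sign redirects trips to undo the excess. One counter per edge would take about $R^E$ states, which would give the wrong power of $M$. The controller therefore watches one random edge at a time and corrects its error $E$-fold.

\subsection{The {\ALG} Algorithm}

Let $\kappa_0,\kappa_1$ be the absolute constants of Section~\ref{sec:track}, and let $\kappa_2=\max\{18\kappa_1,4/\kappa_0\}$. Given $T$, $M\ge S+1$ and $\delta\in(0,1)$, set
\[
L=2\log\frac{4SA(m+1)T}{\delta},\qquad
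\alpha=S^3L\Big[\Big(\frac{DSA}{MT}\Big)^{1/3}+\Big(\frac{DSA}{T}\Big)^{1/2}\Big],
\]
\[
\eta=\frac{\alpha}{DS^2},\qquad R=\max\Big\{1,\frac{M}{11S^5L}\Big\},\qquad T_1=\frac{T}{SAL}.
\]
At the start of episode $k$, let $N_k(s,a)$ be the number of plays of $(s,a)$ so far, or $1$ if there are none. Let $\hat P_k,\hat r_k,\hat c_{i,k}$ be the empirical means. Define
\[
U_k(y)=\sum_{s,a}\frac{y(s,a)}{N_k(s,a)},\qquad b_k(y)=\kappa_2\alpha\big(1+T_1U_k(y)\big).
\]
Let $\mathcal F_k$ be the polytope of flows with $P_k^-(s'|s,a)\,y(s,a)\le F(s,a,s')\le P_k^+(s'|s,a)\,y(s,a)$, where $P_k^\pm=\big(\hat P_k^{1/2}\pm(L/N_k)^{1/2}\big)_+^2$. The planning step is the linear program
\begin{equation}\label{eq:lp}
\max_{F\in\mathcal F_k}\Big\{\hat r_k^\top y+\frac5\gamma b_k(y)\ :\ \hat c_{i,k}^\top y+b_k(y)\le d_i\text{ for all }i\Big\}.\tag{LP}
\end{equation}

\paragraph{Algorithm 1 (\ALG).}
If $8\kappa_2\alpha>\gamma$, run $\pi_0$ throughout. Otherwise proceed as follows, stopping at time $T$.
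\begin{enumerate}
\item \emph{Warm-up.} Run $\pi_0$ for $\lceil2h\rceil\lceil240DSL\rceil$ steps. For each state $g$, choose a navigation policy that minimizes the expected times to reach $g$ under the empirical kernel. If these times are not all finite, choose it arbitrarily.
\item For $k=1,2,\dots$, test whether \eqref{eq:lp} is feasible with every $d_i$ replaced by $d_i-\gamma/2$.
\begin{enumerate}
\item \emph{Baseline episode.} If it is not, run $\pi_0$ for $\lceil32\kappa_2\alpha T_1/\gamma+2h\rceil$ steps.
\item \emph{Main episode.} If it is, let $F_k$, with marginal $y_k$, solve \eqref{eq:lp} with the original budgets. Run $\tilde\pi_k=\Track(F_k,4LU_k(y_k),\eta,R)$ for $\lceil\kappa_1(1/U_k(y_k)+H)\rceil$ steps.
\end{enumerate}
\end{enumerate}

When episodes are run we have $\alpha\le1$. This gives $D\le T$ and $\eta\ge1/T$, so $\log(1/\eta)\le L$. By \eqref{eq:memory} and the sentence after it, every executed controller has at most $M$ states.

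\section{Analysis: Tracking, Safety and Regret}\label{sec:analysis}

We first show that $\Track$ realizes the planned occupation measure under the true kernel. Safety and the regret bound are then derived from this.

\subsection{Tracking Guarantees}\label{sec:track}

In this subsection $F$ is $u$-accurate, and each navigation policy reaches its target from every state in expected time at most $9D$. A trip then has expected length at most $10D$. We also assume
\begin{equation}\label{eq:small}
DS^2\eta\le\kappa_0,\qquad S^4u/\eta\le\kappa_0,
\end{equation}
where $\kappa_0$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ do not depend on $\kappa_0$. Define
\[
\err=DS^2\eta+S\sqrt{u/(R\eta)}+S^4u/\eta .
\]
Since $u\le\eta\le W_f$, accuracy gives $|G_f-F_f|\le2\sqrt{F_fu}+u\le3\sqrt{W_fu}$. Hence
\begin{align}
|G_f-F_f|&\le\min\big\{\eta/(2E),\ 3W_f\sqrt{u/\eta}\big\}&&\text{if $f$ is light},\label{eq:light}\\
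|G_f-F_f|&\le W_f\big(3\sqrt{u/(R\eta)}+18S^2u/\eta\big)&&\text{if $f$ is heavy}.\label{eq:heavy}
\end{align}

For an edge $f=(s,s')$ let $\partial_f=\one_{s'}-\one_s$. For edge weights $V$ and $\rho\in\mathbb R^S$, define the net inflow
\[
\nabla_V\rho=\sum_{f=(s,s')}\rho(s)V_f\,\partial_f .
\]
We use the \emph{Markov chain tree theorem} \citep{leighton,anantharam}. Suppose that $V\ge0$ and its positive edges form a strongly connected graph. Then the solutions of $\nabla_V\rho=0$ are the multiples of the positive vector $(\Theta_s(V))_s$. Here $\Theta_s(V)$ is the sum, over spanning trees directed toward $s$, of the product of their edge weights. In particular, this formula gives the stationary law of an irreducible chain.

Write $\osc\varphi=\max\varphi-\min\varphi$. The first lemma says that an imbalance across an edge matters little if that edge carries much traffic.

\begin{lemma}\label{lem:dipole}
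Let $V>0$ and $v>0$ satisfy $\nabla_Vv=0$. If $\nabla_V\rho=\sum_f\lambda_f\partial_f$, then
\[
\osc(\rho/v)\le\sum_{f=(s,s')}\frac{|\lambda_f|}{v(s)V_f}.
\]
\end{lemma}
\begin{proof}
The kernel of $\nabla_V$ is spanned by $v$, so its range is the set of all vectors with sum zero. By linearity it suffices to treat $\nabla_V\rho=\partial_f$ with $f=(x,x')$. Put $\varphi=\rho/v$, which is not constant. From $\nabla_Vv=0$ we get
\[
(\nabla_V\rho)(g)=\sum_{s\ne g}v(s)V_{(s,g)}\big(\varphi(s)-\varphi(g)\big).
\]
This is positive at a minimizer of $\varphi$ and negative at a maximizer. So $\varphi$ is smallest at $x'$ and largest at $x$. At $g=x'$ the terms are nonnegative and sum to $1$. The term $s=x$ gives $v(x)V_f\osc\varphi\le1$.
\end{proof}

Let $\xi_f=(G_f-F_f)\one\{f\text{ is light}\}$. We will see that under label $e$ the controller behaves like a chain with weights
\[
V^e_f=G_f+\eta-E\,\xi_e\one\{f=e\}.
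\]
For positive weights $V$, let $v(V)$ be the solution of $\nabla_Vv=0$ with $\sum_s\mu(s)v(s)=1$.

\begin{lemma}\label{lem:average}
We have $V^e_f\ge W_f/2$ for all $e$ and $f$. The vectors $v^e=v(V^e)$ satisfy $1/2\le v^e(s)\le2$ and
\[
\Big|\frac1E\sum_ev^e(s)-1\Big|=O(\err).
\]
\end{lemma}
\begin{proof}
Let $V^\circ_f=W_f$ on light edges and $V^\circ_f=G_f+\eta$ on heavy edges. The weights $W$ have equal inflow and outflow at every state, so $v(W)$ is identically $1$. A spanning tree has $S-1$ edges. The tree theorem and \eqref{eq:heavy} therefore give $v(V^\circ)(s)=1+O(\err)$.

Next, $V^e_f=V^\circ_f(1+\zeta^e_f)$, where $\zeta^e_f=\xi_f(1-E\one\{f=e\})/W_f$. By \eqref{eq:light},
\[
\sum_e\zeta^e_f=0,\qquad \sum_f|\zeta^e_f|\le\beta:=6S^2\sqrt{u/\eta}.
\]
Passing from $V^\circ$ to $V^e$ multiplies the weight of a tree $\mathcal T$ by $1+\sum_{f\in\mathcal T}\zeta^e_f+O(\beta^2)$. Hence
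\[
\Theta_s(V^e)/\Theta_s(V^\circ)=1+\lambda^e_s+O(\beta^2),\qquad|\lambda^e_s|\le\beta,\qquad\sum_e\lambda^e_s=0.
\]
The normalizer $\sum_s\mu(s)\Theta_s$ has an expansion of the same form, with a first-order term $\bar\lambda^e$. Dividing gives
\[
v^e(s)=v(V^\circ)(s)\big(1+\lambda^e_s-\bar\lambda^e+O(\beta^2)\big).
\]
The first-order terms vanish on averaging over $e$, and $\beta^2\le36\,\err$. The remaining claims hold because $\beta$ and $\err$ are $O(\sqrt{\kappa_0})$.
\end{proof}

\begin{lemma}\label{lem:label}
Fix a label $e=(x,x')$, disable restarts, and begin a round at any state $s_1$ with $z=0$. Let $\tau\ge1$ be a bounded stopping time and $n=\Ex\tau$. The expected number of ordinary rounds up to time $\tau$ that play $(s,a)$ equals $\rho(s)y(s,a)$, where
\[
|\rho(s)-n\,v^e(s)|=O(DS^2\eta\,n+H).
\]
\end{lemma}
\begin{proof}
Consider the rounds that begin no later than $\tau$. Let the last one run to completion, ending at $s_{\rm end}$. Whether a round is included is decided before it begins, so we may sum conditional expectations over rounds. Define $\rho(s)\bar\mu(s)$ as the expected number of these rounds that begin at $s$. The formula for ordinary rounds follows. Let $Q$ be the expected sum of $\sigma/\bar\mu(s)$ over these rounds.

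\emph{Balance of the state.} The displacements $\one_{\text{end}}-\one_{\text{start}}$ of the rounds telescope. Taking expectations gives
\begin{equation}\label{eq:balance}
\Ex[\one_{s_{\rm end}}-\one_{s_1}]=\nabla_{G+\eta}\,\rho-\eta Q\,\partial_e .
\end{equation}

\emph{Balance of the counter.} Suppose $e$ is light. Before clipping, the counter moves up and down with probabilities
\[
p_+=\frac{G_e\one\{s=x\}+(\eta/E)\one\{z<0\}}{2\bar\mu(s)},\qquad
p_-=\frac{F_e\one\{s=x\}+(\eta/E)\one\{z>0\}}{2\bar\mu(s)}.
\]
So the expected sum $\omega$ of its unclipped increments satisfies
\begin{equation}\label{eq:counter}
2\omega=\rho(x)\xi_e-\eta Q/E .
\end{equation}
Put $\vartheta=\eta/(2EW_e)$. By \eqref{eq:light}, at every state $s$ we have $p_+\le(1-\vartheta)p_-$ when $z>0$, and $p_-\le(1-\vartheta)p_+$ when $z<0$. Let $\Lambda=1/(1-\vartheta)$. Before clipping, the expected change of $\Lambda^{|z|}$ is then at most $0$ when $z\ne0$, and at most $\Lambda-1$ when $z=0$. Each clip lowers $\Lambda^{|z|}$ by $\Lambda^{B_e}(\Lambda-1)$.

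This potential starts at its minimum, and there are at most $\tau$ rounds. So the expected number of clips is at most $n\Lambda^{-B_e}\le n\exp(-\vartheta B_e)\le\eta^2n$. It follows that $|\omega|\le B_e+\eta^2n$. If $e$ is heavy, \eqref{eq:counter} holds with $\omega=Q=\xi_e=0$.

\emph{Solving the equations.} Eliminating $Q$ from \eqref{eq:balance} and \eqref{eq:counter} gives
\[
\nabla_{V^e}\rho=\sum_{g\ne s_1}\Pr\{s_{\rm end}=g\}\,\partial_{(s_1,g)}-2E\omega\,\partial_e .
\]
Let $\varphi=\rho/v^e$. Lemmas~\ref{lem:dipole} and~\ref{lem:average}, together with $B_e\le5EW_e\log(1/\eta)/\eta$, yield
\[
\osc\varphi\le\frac4\eta+\frac{8E|\omega|}{W_e}=O(H+S^2\eta\,n).
\]
The expected number of ordinary rounds is $n_o=\sum_s\mu(s)v^e(s)\varphi(s)$. This is a weighted average of $\varphi$, and $n_o\le n$. Hence $\max\rho\le2(n+\osc\varphi)$. The expected number of trips is $S\eta\sum_s\rho(s)$, so
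\[
0\le n-n_o\le10DS^2\eta\max\rho\le20DS^2\eta\,(n+\osc\varphi).
\]
Finally, $|\rho(s)-nv^e(s)|\le2|\varphi(s)-n|\le2(\osc\varphi+n-n_o)$.
\end{proof}

\begin{proposition}\label{prop:track}
There is an absolute constant $\kappa_1\ge1$ such that $\pi=\Track(F,u,\eta,R)$, started at any state, has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The chain (state, memory) has one recurrent class. So $y^\pi$ does not depend on the initial condition, and it is the almost sure limit of the empirical frequencies.
\item The vector $N^{(n)}$ of state-action counts in the first $n$ steps satisfies $\|\Ex N^{(n)}-ny\|_1\le\kappa_1(n\,\err+H)$. In particular, $\|y^\pi-y\|_1\le\kappa_1\err$.
\item If $\psi(s,a)\in(0,1]$ for all pairs and $n\ge\kappa_1(1/(\psi^\top y)+H)$, then $\sum_{t\le n}\psi(s_t,a_t)\ge1$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
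(i) Fix a state $g$ and a label. From any configuration, the following sequence has positive probability: a restart, a completed trip to $g$, and on arrival a restart with the fixed label. Thus one configuration is reachable from all others.

(ii) Condition on the restart coins. They cut the first $n$ steps into segments, whose expected number is at most $1+\nu n$. Each segment begins with $z=0$ and a uniform label that is independent of the past. Apply Lemma~\ref{lem:label} to each segment, and average over its label using Lemma~\ref{lem:average}. Since $H\nu=\eta$, the expected number of ordinary rounds at $(s,a)$ is
\[
y(s,a)\big(n\pm O(n\,\err+H)\big).
\]
Summing over $(s,a)$ shows that the other steps number $O(n\,\err+H)$ in expectation. This proves (ii).

(iii) Let $\tau$ be the first time at which the sum reaches $1$, capped at $n$. The sum at time $\tau$ is at most $2$. Condition on the restart coins again, and apply Lemma~\ref{lem:label} to each segment that begins by time $\tau$, stopped at $\tau$. Using $v^e\ge1/2$ and \eqref{eq:small}, we obtain
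\[
2\ge\psi^\top y\,\big(\Ex\tau/4-O(H+\eta n)\big).
\]
For $\kappa_0$ small and $\kappa_1$ large this gives $\Ex\tau\le n/2$. Hence $\Pr\{\tau=n\}\le1/2$.
\end{proof}

\subsection{Safety Guarantees}

\begin{definition}[\citealp{zheng}]
A learner is \emph{$\delta$-safe} if all of $\pi_1,\dots,\pi_T$ are safe with probability at least $1-\delta$.
\end{definition}

The lemmas below concern the case $8\kappa_2\alpha\le\gamma$, in which episodes are run. We begin with the navigation policies.

\begin{lemma}\label{lem:nav}
Let $p,q$ be transition matrices with $\sum_{s'}\big(\sqrt{p(s'|s)}-\sqrt{q(s'|s)}\big)^2\le\chi^2:=1/(20D')$ for all $s$. If all expected hitting times of $g$ are at most $D'$ under $p$, then they are at most $3D'$ under $q$.
\end{lemma}
\begin{proof}
Let $t(s)$ be the expected hitting time under $p$, and let $\Phi=t-t^2/(4D')\in[0,3D'/4]$. Fix $s\ne g$, and put $X=t(s')-t(s)$ and
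\[
Y=\Phi(s')-\Phi(s)=\Big(1-\frac{t(s)}{2D'}\Big)X-\frac{X^2}{4D'} .
\]
Then $|Y|\le|X|\le D'$. Since $\Ex_pX=-1$, we have $\Ex_pY\le-1/2-\Ex_pX^2/(4D')$. Write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. By Cauchy--Schwarz,
\[
\Ex_qY-\Ex_pY\le2\chi\sqrt{\Ex_pX^2}+\chi^2D'\le\Ex_pX^2/(4D')+5D'\chi^2 .
\]
So $\Ex_qY\le-1/4$. Optional stopping bounds the hitting times under $q$ by $4\max\Phi\le3D'$.
\end{proof}

Call episode $k$ \emph{valid} if three conditions hold at its start. Every pair has been played. Every navigation policy has expected hitting times at most $9D$. Entrywise and for all $i$,
\begin{equation}\label{eq:conf}
|\hat P_k^{1/2}-P^{1/2}|,\quad|\hat r_k-\bar r|,\quad|\hat c_{i,k}-\bar c_i|\ \le\ \sqrt{L/N_k}.
\end{equation}
We will twice use the following consequence of the Azuma--Hoeffding inequality. If each of $j$ indicators equals $1$ with conditional probability at least $1/2$ given the earlier ones, then
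\begin{equation}\label{eq:azuma}
\Pr\{\text{their sum is less than }j/4\}\le\exp(-j/8).
\end{equation}

\begin{lemma}\label{lem:valid}
With probability at least $1-\delta/(2T)$, all episodes are valid.
\end{lemma}
\begin{proof}
Consider the first $n$ outcomes of a fixed pair. Each inequality in \eqref{eq:conf} fails with probability at most $2\exp(-L)$. For rewards and costs this is Hoeffding's inequality. For transitions it follows from Chernoff's bound and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Over all pairs and all $n\le T$ there are $SAT(S+m+1)$ such inequalities.

By Markov's inequality, each block of $\lceil2h\rceil$ warm-up steps plays a given pair with conditional probability at least $1/2$. By \eqref{eq:azuma}, a completed warm-up plays every pair at least $60DSL$ times, except with probability $SA\exp(-L)$. These failure probabilities sum to at most $\delta/(2T)$.

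If nothing fails, then after the warm-up $\sum_{s'}(\hat P^{1/2}-P^{1/2})^2\le1/(60D)$ for every pair. By Lemma~\ref{lem:nav}, the policies of Assumption~\ref{as}(a) have hitting times at most $3D$ under $\hat P$. So do the navigation policies, which are optimal for $\hat P$. A second application, with $D'=3D$, gives $9D$ under $P$.
\end{proof}

\begin{lemma}\label{lem:bonus}
We have $H\le\alpha T_1$. In a valid episode, $\mathcal F_k$ contains the flow $y(s,a)P(s'|s,a)$ for every $y\in\mathcal Y$. Moreover, each $F\in\mathcal F_k$ satisfies the following with $u=4LU_k(y)$.
\begin{enumerate}[label=(\alph*),nosep]
\item $F$ is $u$-accurate, and $|(\hat r_k-\bar r)^\top y|$ and $|(\hat c_{i,k}-\bar c_i)^\top y|$ are at most $\sqrt u$.
\item $\kappa_1\err+\sqrt u\le b_k(y)/2$.
\item If $F$ is feasible for \eqref{eq:lp}, then $b_k(y)\le1$ and \eqref{eq:small} holds.
\end{enumerate}
\end{lemma}
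\begin{proof}
The definition of $\alpha$ gives
\begin{equation}\label{eq:alpha}
\alpha^2\ge DS^6L/T_1,\qquad\alpha^3\ge DS^9L^2/(MT_1).
\end{equation}
Hence $H\le DS^6L/\alpha\le\alpha T_1$. The claim about $\mathcal Y$ is immediate from \eqref{eq:conf}.

(a) By \eqref{eq:conf}, $\big|\sqrt{F(s,a,s')}-\sqrt{y(s,a)P(s'|s,a)}\big|\le2\sqrt{Ly(s,a)/N_k(s,a)}$. The Euclidean triangle inequality over $a$ gives $u$-accuracy. The other two bounds follow from \eqref{eq:conf} and Jensen's inequality.

(b) Put $X=T_1U_k(y)$, so that $u=4LX/T_1$. From \eqref{eq:alpha} and $R\ge M/(11S^5L)$,
\[
DS^2\eta=\alpha,\qquad S^4u/\eta\le4\alpha X,\qquad S^2u/(R\eta)\le44\alpha^2X,\qquad u\le4\alpha^2X .
\]
Thus $\err+\sqrt u\le\alpha(1+4X+9\sqrt X)\le9\alpha(1+X)$. Now use $\kappa_2\ge18\kappa_1$.

(c) Feasibility gives $b_k(y)\le d_1\le1$. So both $\alpha$ and $4\alpha X$ are at most $4/\kappa_2\le\kappa_0$.
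\end{proof}

\begin{theorem}\label{thm:safe}
Under Assumption~\ref{as}, {\ALG} is $\delta$-safe.
\end{theorem}
\begin{proof}
The baseline is safe. In a valid main episode, Lemma~\ref{lem:bonus} shows that Proposition~\ref{prop:track} applies. From every state and memory value,
\[
C_i(\tilde\pi_k)\le\bar c_i^\top y_k+\kappa_1\err\le\hat c_{i,k}^\top y_k+b_k(y_k)/2\le d_i-b_k(y_k)/2 .
\]
Lemma~\ref{lem:valid} completes the proof.
\end{proof}

\subsection{Regret Analysis of {\ALG}}

\begin{lemma}\label{lem:optimism}
In a valid main episode, $J(\tilde\pi_k)\ge\bar r^\top y_k-\kappa_1\err\ge J^*-6b_k(y_k)/\gamma$.
\end{lemma}
\begin{proof}
Let $F^*$ be the true flow of an optimal $y^*$, and put $b^*=b_k(y^*)$. By Lemma~\ref{lem:bonus}, $\hat c_{i,k}^\top y^*+b^*\le d_i+2b^*$ and $\hat r_k^\top y^*\ge J^*-b^*$. Since the episode is a main episode, some $F^\circ\in\mathcal F_k$ satisfies all constraints of \eqref{eq:lp} with slack $\gamma/2$.

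Let $\lambda=4b^*/(\gamma+4b^*)$. Then $(1-\lambda)2b^*=\lambda\gamma/2$, so $(1-\lambda)F^*+\lambda F^\circ$ is feasible. Its objective value is at least
\[
(1-\lambda)(J^*+4b^*/\gamma)=(1-\lambda)J^*+\lambda\ge J^* .
\]
Therefore $\hat r_k^\top y_k\ge J^*-5b_k(y_k)/\gamma$. Apply Lemma~\ref{lem:bonus}(a,b) and Proposition~\ref{prop:track}(ii).
\end{proof}

\begin{lemma}\label{lem:base}
Under $\pi_0$, for every $\psi\ge0$ and every bounded stopping time $\tau$,
\[
\Big|\Ex\sum_{t\le\tau}\psi(s_t,a_t)-\psi^\top y_0\,\Ex\tau\Big|\le h\,\psi^\top y_0 .
\]
\end{lemma}
\begin{proof}
Let $P_0$ be the baseline chain and $\mu_0$ its stationary law. Let $t_g(s)\in[0,h]$ be the expected hitting time of $g$, with $t_g(g)=0$. The mean return time to $g$ is $1/\mu_0(g)$, so $\one_g-\mu_0(g)=\mu_0(g)(P_0t_g-t_g)$. By optional stopping, the expected number of visits to $g$ is within $\mu_0(g)h$ of $\mu_0(g)\Ex\tau$. Multiply by $\sum_a\pi_0(a|g)\psi(g,a)$ and sum over $g$.
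\end{proof}

\begin{lemma}\label{lem:episodes}
With probability at least $1-\delta/T$, all episodes are valid and there are at most $K=\lceil8SAL\rceil$ of them.
\end{lemma}
\begin{proof}
For this proof, let the last episode run to its full length. Call episode $k$ \emph{informative} if the sum of $1/N_k(s_t,a_t)$ over its steps is at least $1$. A valid informative episode at least doubles $\prod_{s,a}N_k(s,a)$. So at most $SA\log_2T\le SAL$ such episodes are completed by time $T$.

A valid main episode is informative with conditional probability at least $1/2$, by Proposition~\ref{prop:track}(iii). In a valid baseline episode, the true flow of $y_0$ fails the feasibility test. Since $\hat c_{i,k}^\top y_0+b_k(y_0)\le d_i-\gamma+2b_k(y_0)$, this forces $b_k(y_0)>\gamma/4$. As $\kappa_2\alpha\le\gamma/8$, we get $1/U_k(y_0)<8\kappa_2\alpha T_1/\gamma$.

Let $\tau$ be the time at which this baseline episode becomes informative, capped at its length. Lemma~\ref{lem:base} gives $\Ex\tau\le2/U_k(y_0)+h$, which is at most half of the length. So this episode too is informative with conditional probability at least $1/2$.

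Apply \eqref{eq:azuma} to the indicators, for $k\le K$, that episode $k$ is informative, is invalid, or never begins. Except with probability $\exp(-L)\le\delta/(2T)$, their sum is at least $2SAL$. If also all episodes are valid, the first $K$ cannot all be completed by time $T$. Combine this with Lemma~\ref{lem:valid}.
\end{proof}

\begin{theorem}\label{thm:regret}
Let Assumption~\ref{as} hold and let $M\ge S+1$. With probability at least $1-\delta$, {\ALG} executes $O(SAL)$ controllers, all of them safe, and
\[
\Delta(T)=O\Big(\frac{S^3L}{\gamma}\Big[\Big(\frac{DSA}{M}\Big)^{1/3}T^{2/3}+\sqrt{DSAT}\Big]+hS(D+A)L\Big).
\]
The expected realized regret $TJ^*-\Ex\sum_{t\le T}r_t$ obeys the same bound. The realized costs satisfy $\Ex\sum_{t\le T}c_{i,t}\le d_iT+O(hSAL)$ for every $i$.
\end{theorem}
\begin{proof}
The first term in the bound is $\alpha T/\gamma$. If $8\kappa_2\alpha>\gamma$, the regret claims are trivial and the cost claim follows from Lemma~\ref{lem:base}. Assume otherwise.

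The warm-up and up to $K$ baseline episodes take $O(\alpha T/\gamma+hS(D+A)L)$ steps in total. Let $n_k$ be the length of a main episode, truncated at time $T$. Feasibility and Lemma~\ref{lem:bonus} give $HU_k(y_k)\le\alpha T_1U_k(y_k)\le1$. Hence $n_kU_k(y_k)=O(1)$, and
\begin{equation}\label{eq:sum}
\sum_{\text{main }k\le K}n_kb_k(y_k)=O(\alpha T+\alpha T_1K)=O(\alpha T).
\end{equation}
The high-probability claims follow from Lemmas~\ref{lem:optimism} and~\ref{lem:episodes} and the proof of Theorem~\ref{thm:safe}.

For the realized sums, note that the type, length and validity of an episode are determined at its start. Episodes that are invalid or have index above $K$ occur with probability at most $\delta/T$. They contribute $O(1)$ to the expectations below.

By Proposition~\ref{prop:track}(ii) and Lemma~\ref{lem:optimism}, a valid main episode has conditional expected regret at most $6n_kb_k(y_k)/\gamma+\kappa_1H$. Since $KH\le9\alpha T$, the reward claim follows from \eqref{eq:sum}.

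For costs, put $X_t=c_{i,t}-d_i+9\kappa_1\alpha$. We have $b_k(y_k)/2\ge9\kappa_1\alpha$. So by Proposition~\ref{prop:track}(ii) and the display in the proof of Theorem~\ref{thm:safe}, the conditional expected sum of $X_t$ over a valid main episode is at most $\kappa_1H$. Over the warm-up or a baseline episode it is at most $h$, by Lemma~\ref{lem:base} and $\gamma\ge9\kappa_1\alpha$. Therefore
\[
\Ex\sum_{t\le T}X_t\le9\kappa_1\alpha T+(K+1)h+O(1),
\]
which is the cost claim.
\end{proof}

\subsection{Specializing to the Simulator Setting}

Suppose now that the learner may request an independent outcome of any pair and must output a single controller. No baseline is needed.

\begin{corollary}\label{cor:sim}
Let Assumption~\ref{as}(a) hold, and suppose that some unknown $y\in\mathcal Y$ has $\bar c_i^\top y\le d_i-\gamma$ for all $i$. For $M\ge S+1$ and $\varepsilon\in(0,1]$,
\[
n=\widetilde O\Big(\frac{S^9D}{M\gamma^3\varepsilon^3}+\frac{S^6D}{\gamma^2\varepsilon^2}\Big)
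\]
samples per pair suffice to compute, in polynomial time, an $M$-state controller $\pi$ that with probability at least $1-\delta$ is safe and has $J(\pi)\ge J^*-\varepsilon$.
\end{corollary}
\begin{proof}
Put $T=nSA$, and take $n$ large enough that $12\kappa_2\alpha\le\gamma\varepsilon$. Then $n\ge60DSL$. Build the navigation policies and \eqref{eq:lp} from the samples. By the proof of Lemma~\ref{lem:valid}, the data are valid with probability at least $1-\delta$. The bonus is the constant $b=\kappa_2\alpha(1+1/L)\le\gamma\varepsilon/6$, so the true flow of $y$ passes the feasibility test. Output the controller of the resulting main episode. It is safe by the proof of Theorem~\ref{thm:safe}, and it loses at most $6b/\gamma\le\varepsilon$ by Lemma~\ref{lem:optimism}.
\end{proof}

\section{Examples: Matching Lower Bounds}\label{sec:examples}

In this section a policy may be an $M$-state controller with any initial law. It may also be an arbitrary \emph{mixture} of such controllers, whose occupation measure is the average over its components. Rewards and costs are deterministic and known.

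\subsection{Two States with Slow Drift}

Fix $D\ge1$ and $1\le M\le\sqrt{T/D}$, and put
\[
\theta=\frac1{16}\Big(\frac{D}{MT}\Big)^{1/3},\qquad p=\frac{M\theta}{D}.
\]
Then $M\theta\le1/16$. The states are $0$ and $1$, and there are three actions. \emph{Move} flips the state with probability $1/D$, so the diameter is at most $D$. \emph{Rest} never flips it. In model $\mathcal M$, \emph{work} flips it with probability $p$. Model $\mathcal M'$ is the same, except that work in state $0$ flips it with probability $p(1+\theta)$.

One outcome has relative entropy at most $\mathrm{kl}(p,p(1+\theta))\le2p\theta^2$ between the models. Consider any experiment that observes at most $T$ outcomes, on a trajectory or from a simulator. By the chain rule and Pinsker's inequality, the laws of its history satisfy
\begin{equation}\label{eq:tv}
\mathrm{TV}\le\sqrt{Tp\theta^2}=1/64 .
\end{equation}
The learner thus cannot tell the models apart. The next lemma limits how differently its controller can behave in them.

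\begin{lemma}\label{lem:sens}
Let $y$ and $y'$ be the occupation measures of one policy in $\mathcal M$ and $\mathcal M'$. Then $|y'(s,a)-y(s,a)|\le3M\theta\,y(s,a)$ for all $(s,a)$.
\end{lemma}
\begin{proof}
It suffices to treat one controller. Modify the chain (state, memory) so that at each step it is redrawn from its initial law with probability $\lambda\in(0,1)$. The reachable configurations are the same in both models, and the modified chain is irreducible on them.

Transition probabilities change only out of the at most $M$ configurations with state $0$. Each changes by a factor in $[1-\theta,1+\theta]$. A directed spanning tree has at most one edge leaving each configuration. By the tree theorem, each stationary probability therefore changes by a factor between $(\frac{1-\theta}{1+\theta})^M$ and $(\frac{1+\theta}{1-\theta})^M$. Both numbers are within $3M\theta$ of $1$, because $M\theta\le1/16$.

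These stationary laws are the Abel means of the original chains, and they converge to the Ces\`aro limits as $\lambda\to0$. The action rule is the same in both models, so the bound passes to $y$ and $y'$.
\end{proof}

Write $w_s=y(s,\text{work})$, $q_s=y(s,\text{move})$ and $q=q_0+q_1$. Let $\ell$ be the total frequency of rest. Primes denote the same quantities in $\mathcal M'$. Equating the flows between the two states gives
\[
w_1-w_0=\frac{q_0-q_1}{M\theta},\qquad w_1'-w_0'=\theta w_0'+\frac{q_0'-q_1'}{M\theta}.
\]
By Lemma~\ref{lem:sens}, the two fractions differ by at most $3q$, and $w_0'\ge\frac{13}{16}w_0$. Hence
\begin{equation}\label{eq:key}
w_1'-w_0'\ \ge\ w_1-w_0-3q+0.3\,\theta\qquad\text{whenever }w_0\ge3/8 .
\end{equation}
To balance its work in both models, a policy must therefore move with frequency at least of order $\theta$.

\subsection{Two Constraints and a Small Margin}

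Let $\gamma\le1/4$. Work earns reward $1$, and the other actions earn $0$. The cost vector is $(s,1-s)$ for work in state $s$, $(1,1)$ for move, and $(\frac12-2\gamma,\frac12-2\gamma)$ for rest. Both budgets are $1/2$.

The baseline rests with probability $1-\gamma$ and plays each other action with probability $\gamma/2$. Its costs are at most $1/2-\gamma$. It reaches a given state in expected time at most $2D/\gamma$. Once there, it plays a non-rest action after expected time $1/\gamma$, and by then it has played a given action with probability at least $1/2$. So both models satisfy Assumption~\ref{as} with $h=6D/\gamma$.

\begin{theorem}\label{thm:lower}
Let $D\ge1$, $0<\gamma\le1/4$ and $1\le M\le\sqrt{T/D}$, and put
\[
\varepsilon_0=\min\Big\{\frac18,\ \frac1{960\gamma}\Big(\frac D{MT}\Big)^{1/3}\Big\}.
\]
If a learner with policy memory $M$ is $\frac15$-safe in both models, then in $\mathcal M$ it has $\Delta(T)\ge\varepsilon_0T$ with probability at least $1/2$.

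Similarly, suppose that a procedure makes at most $T$ simulator calls, and outputs a policy that is safe with probability at least $4/5$ in each model. Then in $\mathcal M$ its output loses at least $\varepsilon_0$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
The two costs equal $\frac12+\frac12\big(q\pm(w_1-w_0)\big)-2\gamma\ell$. So a policy is safe in $\mathcal M$ exactly when
\[
|w_1-w_0|+q\le4\gamma\ell,
\]
and likewise in $\mathcal M'$. Always working is safe in $\mathcal M$. Hence $J^*=1$ there, and a policy loses $\varepsilon=q+\ell$.

Suppose a policy is safe in both models and $\varepsilon\le1/8$. Then $|w_1-w_0|+3q\le12\gamma\varepsilon$. Also $2w_0=1-\varepsilon-(w_1-w_0)\ge1-2\varepsilon$, so $w_0\ge3/8$. By \eqref{eq:key} and Lemma~\ref{lem:sens},
\[
0.3\,\theta-12\gamma\varepsilon\le w_1'-w_0'\le4\gamma\ell'\le5\gamma\varepsilon .
\]
Thus $\varepsilon\ge\theta/(60\gamma)$. Every policy that is safe in both models therefore loses at least $\varepsilon_0$ in $\mathcal M$.

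The event that all $\pi_t$ are safe for $\mathcal M'$ is determined by the history, including the learner's randomness. By \eqref{eq:tv}, it has probability at least $4/5-1/64$ under $\mathcal M$. So under $\mathcal M$, with probability at least $3/5-1/64>1/2$, every $\pi_t$ is safe in both models. The same argument applies to a single output.
\end{proof}

\noindent\textbf{Remark.} \emph{On this family, Theorems~\ref{thm:regret} and~\ref{thm:lower} agree up to a factor $O(L)$ whenever $3\le M\le\sqrt{T/D}$, $T\ge D^3$ and $\delta\le1/5$. For a simulator, let $\varepsilon<1/8$ and $M\le1/(2000\gamma\varepsilon)$. Theorem~\ref{thm:lower} then shows that $\lfloor D/(M(1000\gamma\varepsilon)^3)\rfloor$ calls do not suffice, which matches Corollary~\ref{cor:sim}.}

\subsection{One Constraint with Violations Allowed}

The trade-off needs neither two constraints nor exact safety. Delete the rest action. Let work in state $s$ have reward $s$ and cost $s$, and let move have reward $0$ and cost $1$. The budget is $1/2$.

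As baseline, move with probability $1/16$ in state $0$ and $3/4$ in state $1$. In both models it leaves state $0$ with probability at most $1/(8D)$ and state $1$ with probability at least $3/(4D)$. Its cost is therefore at most $1/7+1/16<1/4$. Assumption~\ref{as} holds with $\gamma=1/4$ and $h=O(D)$. We charge violations without cancellation, as in \citet{efroni} and \citet{muller}.

\begin{theorem}\label{thm:one}
Let $1\le M\le\sqrt{T/D}$. For every learner with policy memory $M$, safe or not, in one of the two models
\[
\Delta(T)+\sum_{t\le T}\big(C_1(\pi_t)-\tfrac12\big)_+\ \ge\ \frac1{864}\Big(\frac DM\Big)^{1/3}T^{2/3}
\]
with probability at least $2/5$.
\end{theorem}
\begin{proof}
In $\mathcal M$ a policy has reward $J=w_1$ and cost $C=w_1+q=1-w_0$, and $J^*=1/2$. Let $C'$ be its cost in $\mathcal M'$, and put $\varepsilon=\max\{\frac12-J,\ C-\frac12,\ C'-\frac12\}$.

We claim that $\varepsilon\ge\theta/27$. We may assume $\varepsilon\le1/8$, so that $w_0\ge3/8$. We have $q=C-J\le2\varepsilon$, and hence $w_1-w_0-3q=2J-1-2q\ge-6\varepsilon$. Also $w_1'-w_0'\le2C'-1\le2\varepsilon$. Now \eqref{eq:key} gives $8\varepsilon\ge0.3\,\theta$, which proves the claim.

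Let $Z$ and $Z'$ be the left side in the theorem, evaluated in $\mathcal M$ and in $\mathcal M'$ for the same sequence of policies. Then $Z+Z'\ge T\theta/27$ on every history. By \eqref{eq:tv},
\[
\Pr\nolimits_{\mathcal M}\{Z\ge T\theta/54\}+\Pr\nolimits_{\mathcal M'}\{Z'\ge T\theta/54\}\ge63/64 .
\]
One of these probabilities is at least $2/5$, and $T\theta/54$ is the stated bound.
\end{proof}

In $\mathcal M$ the optimal policy always works, and its cost has bias span $1/(2p)$. This can be arbitrarily large at fixed diameter. So the example does not conflict with the span-dependent bounds discussed in Section~\ref{sec:related}.

\section{Conclusion}\label{sec:conclusion}

We have shown that every executed policy can be kept safe in an average-reward CMDP with an unknown kernel, and that the price depends on the memory of those policies. The optimal pseudo-regret scales as $\gamma^{-1}(D/M)^{1/3}T^{2/3}$ until $M$ reaches $\sqrt{T/D}$, where it becomes $\gamma^{-1}\sqrt{DT}$. More memory cannot bring the worst-case realized regret below order $\sqrt{DSAT}$, since that bound already holds without constraints \citep{jaksch}.

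The results have limitations. We have not determined the optimal dependence on $S$ and $A$, and the factor $S^3$ is probably loose. The algorithm needs $M\ge S+1$, and it takes $T$, $D$, $\gamma$ and $h$ as inputs. Safety and pseudo-regret hold with high probability, but the realized reward and cost over a finite horizon are controlled only in expectation. The reason is that the controller corrects one edge at a time and leaves the noise on the other edges alone. It would be interesting to know whether high-probability control of the realized sums needs more memory when there are several constraints.

\begin{thebibliography}{99}
\small

\bibitem[Altman(1999)]{altman}
E.~Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.

\bibitem[Anantharam and Tsoucas(1989)]{anantharam}
V.~Anantharam and P.~Tsoucas. A proof of the Markov chain tree theorem. \emph{Statistics \& Probability Letters}, 8(2):189--192, 1989.

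\bibitem[Br\'azdil et~al.(2014)]{brazdil}
T.~Br\'azdil, V.~Bro\v{z}ek, K.~Chatterjee, V.~Forejt, and A.~Ku\v{c}era. Markov decision processes with multiple long-run average objectives. \emph{Logical Methods in Computer Science}, 10(1), 2014.

\bibitem[Bura et~al.(2022)]{bura}
A.~Bura, A.~HasanzadeZonuzy, D.~Kalathil, S.~Shakkottai, and J.-F.~Chamberland. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. In \emph{NeurIPS}, 2022.

\bibitem[Chen et~al.(2022)]{chen}
L.~Chen, R.~Jain, and H.~Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. In \emph{ICML}, 2022.

\bibitem[Cheung(2019)]{cheung}
W.~C. Cheung. Regret minimization for reinforcement learning with vectorial feedback and complex objectives. In \emph{NeurIPS}, 2019.

\bibitem[Efroni et~al.(2020)]{efroni}
Y.~Efroni, S.~Mannor, and M.~Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.

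\bibitem[Hellman and Cover(1970)]{hellman}
M.~E. Hellman and T.~M. Cover. Learning with finite memory. \emph{Annals of Mathematical Statistics}, 41(3):765--782, 1970.

\bibitem[Jaksch et~al.(2010)]{jaksch}
T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11:1563--1600, 2010.

\bibitem[K\v{r}et\'insk\'y et~al.(2018)]{kretinsky}
J.~K\v{r}et\'insk\'y, G.~A. P\'erez, and J.-F.~Raskin. Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. In \emph{CONCUR}, 2018.

\bibitem[Leighton and Rivest(1986)]{leighton}
F.~T. Leighton and R.~L. Rivest. Estimating a probability using finite memory. \emph{IEEE Transactions on Information Theory}, 32(6):733--742, 1986.

\bibitem[Liu et~al.(2021)]{liu}
T.~Liu, R.~Zhou, D.~Kalathil, P.~R. Kumar, and C.~Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. In \emph{NeurIPS}, 2021.

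\bibitem[M\"uller et~al.(2024)]{muller}
A.~M\"uller, P.~Alatur, V.~Cevher, G.~Ramponi, and N.~He. Truly no-regret learning in constrained MDPs. In \emph{ICML}, 2024.

\bibitem[Neely(2010)]{neely}
M.~J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem[O'Cinneide(1993)]{ocinneide}
C.~A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numerische Mathematik}, 65:109--120, 1993.

\bibitem[Pacchiano et~al.(2021)]{pacchiano}
A.~Pacchiano, M.~Ghavamzadeh, P.~Bartlett, and H.~Jiang. Stochastic bandits with linear constraints. In \emph{AISTATS}, 2021.

\bibitem[Rosenberg and Mansour(2019)]{rosenberg}
A.~Rosenberg and Y.~Mansour. Online convex optimization in adversarial Markov decision processes. In \emph{ICML}, 2019.

\bibitem[Singh et~al.(2020)]{singh}
R.~Singh, A.~Gupta, and N.~B. Shroff. Learning in Markov decision processes under constraints. arXiv:2002.12435, 2020.

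\bibitem[Wei et~al.(2025)]{wei}
Y.~Wei, X.~Li, and L.~F. Yang. Near-optimal sample complexity bounds for constrained average-reward MDPs. arXiv:2509.16586, 2025.

\bibitem[Yu et~al.(2026)]{yu}
K.~Yu, S.~Bae, and D.~Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.

\bibitem[Zheng and Ratliff(2020)]{zheng}
L.~Zheng and L.~J. Ratliff. Constrained upper confidence reinforcement learning. In \emph{L4DC}, 2020. arXiv:2001.09377.

\bibitem[Zuo and Stradi(2026)]{zuo}
Q.~Zuo and F.~E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

\end{thebibliography}

\end{document}
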